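# Lower Bounds for Private Black-Box Optimization with Public Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Private zeroth-order optimizers such as PAZO avoid per-sample gradient clipping, but they probe one direction at a time, whereas a backward pass returns all $d$ coordinates. We ask how much of this factor $d$ a private method can recover by also using backpropagation. The algorithm knows a $\gamma$-similar public loss and reaches $n$ private losses through black-box forward passes and weighted backward passes. Only its final model must be private, but privacy must hold for every loss, as clipping ensures. The goal is gradient norm $\alpha$ on $M$-Lipschitz, $L$-smooth nonconvex losses with initial gap $\Delta$.

Let $T=\min\{L\Delta,M^2,\gamma^2\}/\alpha^2$ exceed a universal constant, let $d\gtrsim\log^2T$, and let $\varepsilon,\rho\le1$. We prove that pure $\varepsilon$-differential privacy requires $\tilde\Omega(dT)$ passes, and that $\rho$-concentrated privacy requires either $\tilde\Omega(dT)$ passes or $\tilde\Omega(T\sqrt{d/\rho})$ backward passes. Both bounds are tight up to logarithms when $L\Delta\lesssim\min\{M,\gamma\}^2$ and $n$ is a large enough polynomial. In that regime, backpropagation saves only logarithmic factors over function values under pure privacy. In the same regime, $(\varepsilon,\delta)$-privacy with $e^{-d/\log T}\le\delta\le1/2$ takes $\Theta(T(1+\log(1/\delta)/\log n))$ passes.

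## 1 Introduction

A step of non-private gradient descent costs one backward pass. A step of DP-SGD [2] must also limit the contribution of each sample, and this is expensive when the model is a black box. Private zeroth-order methods [3] avoid that expense by clipping scalar loss differences, but they pay a factor of the dimension $d$ in the number of queries. Gong and Li [1] reduce this cost with public data. When public and private gradients differ by at most $\gamma$, their PAZO-P and PAZO-S algorithms converge at $d$-independent rates, down to an error floor that depends on $\gamma$.

In this work, we study what it costs to go below that floor. A lower bound for function queries alone would leave open the most natural improvement, which is to combine them with a few backward passes on private data. An algorithm could use forward passes to screen samples and then backpropagate a reweighted loss. It could also train without any noise, and pay for privacy only once when it checks and releases the model. We allow all such strategies, and show that the cost of privacy still *multiplies* the number of iterations.

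Our contributions are the following. Throughout, $T=\min\{L\Delta,M^2,\gamma^2\}/\alpha^2$ exceeds a universal constant and $d\gtrsim\log^2T$.

1. **A lower bound for forward and backward passes.** If an accurate algorithm makes $Q$ passes, $B$ of them backward, and its output is $(\varepsilon,\delta)$-private for every loss, then
$$\varepsilon B+Q\log(ndT)\ \gtrsim\ T\min\{d/\log T,\ \log(1/\delta)\}.$$

2. **Matching rates.** Algorithms assembled from known techniques attain this bound in the regime of Table 1. The best kind of method depends on the privacy definition.

3. **A bound for the usual gradient oracle.** If each call returns the loss and gradient of one sample, a similar bound holds even when privacy is required only on Lipschitz and smooth losses.

| Privacy of the output | Optimal number of passes | Attained by |
|---|---|---|
| $(\varepsilon,\delta)$, $\ e^{-d/\log T}\le\delta\le\frac12$ | $\Theta\big(T(1+\log(1/\delta)/\log n)\big)$ | forward screening, then one backward pass per step |
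| $\rho$-concentrated | $\tilde\Theta\big(T\min\{\sqrt{d/\rho},\,d\}\big)$ | microbatch clipping, or function values |
| pure $\varepsilon$ | $\tilde\Theta(dT)$ | function values |

*Table 1: Pass complexity when $\varepsilon,\rho\le1$, $L\Delta\lesssim\min\{M,\gamma\}^2$, and $n$ exceeds a fixed polynomial in $d$, $T$, $M/\alpha$ and $1/\varepsilon$ (or $1/\rho$). Tildes hide factors polylogarithmic in $n,d,T$.*

## 2 Related Work and Preliminaries

**Differential privacy.** A dataset is a tuple $S=(f_1,\dots,f_n)$ of continuously differentiable losses on $\mathbb R^d$, with average $f$. Neighboring datasets differ by replacing one loss. We write $c,C$ for positive universal constants.

**Definition 2.1** (Differential privacy [4]). An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal A(S)\in O]\le e^\varepsilon\Pr[\mathcal A(S')\in O]+\delta$ for all neighbors $S,S'$ and events $O$. The case $\delta=0$ is pure $\varepsilon$-DP.

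Iterating the definition over datasets that differ in at most $m$ samples gives group privacy:
$$\Pr[\mathcal A(S)\in O]\le e^{m\varepsilon}\big(\Pr[\mathcal A(S')\in O]+m\delta\big).\tag{1}$$

An algorithm is $\rho$-zCDP (zero-concentrated DP) if its outputs on neighbors have Rényi divergence at most $\rho\lambda$ at every order $\lambda>1$. We use four facts from [5]:

- Gaussian noise of standard deviation $\sigma$ on a statistic of $\ell_2$-sensitivity $s$ gives $s^2/(2\sigma^2)$-zCDP.
- The parameter $\rho$ adds under composition.
- $\varepsilon$-DP implies $\varepsilon^2/2$-zCDP.
- $\rho$-zCDP implies $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP for every $\delta\in(0,1)$.

In particular, DP-SGD and PAZO satisfy zCDP, since they compose clipped Gaussian mechanisms.

**Forward and backward passes.** Following the operation counts in [1], we charge for two kinds of access to private data. Each may involve the whole dataset.

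- A *forward pass* at $(x,u)$ returns $f_i(x)$ and $\langle\nabla f_i(x),u\rangle$ for every $i$.
- A *backward pass* at $(x,w)$, with $w\in\mathbb R^n$, returns $\sum_iw_i\nabla f_i(x)$.

A *$(Q,B)$-algorithm* is an adaptive randomized algorithm that always makes at most $Q$ passes, of which at most $B$ are backward. It sees exact replies, and all other computation is free. PAZO has $B=0$. The model also contains microbatch clipping [9] and the projection-based clipping of Bu et al. [7]. It does not contain methods that inspect individual layers, such as ghost clipping or the method of [8].

**Oracle lower bounds.** Without privacy, Carmon et al. [11] proved that $\Omega(L\Delta/\alpha^2)$ gradients are needed in high dimension. Xia and Yuan [12] proved that $\Omega(d\min\{L\Delta,M^2\}/\alpha^2)$ exact function values are needed in high dimension. Their bound does not apply once gradients are available.

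The closest work on private optimization is by Menart and Nikolov [13], who count single-sample gradients needed for excess risk $\alpha$ on convex losses. For nonsmooth losses they prove a dimension-dependent slowdown, assuming that each message from the oracle is private. For smooth losses, where they require only the output to be private, their bound is the sum $\tilde\Omega(\sqrt d/\alpha+\min\{\alpha^{-2},n\})$. We obtain a product from output privacy alone, against full-batch passes. Their results cover convex losses and moderate $\delta$, where ours give no dimension dependence.

Steinke and Steinke [14] bound the number of evaluations needed to privatize one black-box statistic. Like us, they use group privacy in the manner of Hardt and Talwar [15]. The lower bounds of [16, 17] for learning with public data concern sample size.

## 3 The Hard Instance: A Counter with Secret Keys

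The instance has $N=\Theta(T)$ stages, and each stage reveals a secret key that unlocks the next. Suppose an algorithm spends few passes on some stage. We show that a few samples could have supplied the key at that stage while the remaining samples did not reveal it. Finishing the optimization would then disclose that those few samples were present.

This argument needs keys that are very hard to guess. The chain of [11] also hides random directions, but it lives in a ball of radius about $\sqrt T$. Its analysis bounds the guessing probability only by $e^{-\Omega(d/T)}$, which would cancel our factor $T$. We instead arrange the stages as a binary counter, for which this probability is $e^{-\Omega(d/\log T)}$.

### 3.1 Construction

Fix $K\ge1$, and let $N=2^K-1$ and $D=\lfloor d/K\rfloor$. Split $x$ into registers $x_1,\dots,x_K\in\mathbb R^D$, ignoring leftover coordinates. Take a complete binary tree with $N$ nodes, whose leaves have height $1$ and whose root has height $K$. Number the nodes $1,\dots,N$ so that each node comes after its left subtree and before its right subtree. Write $j^-,j^+$ for the left and right children of $j$. In formulas about node $j$, the letter $k$ denotes its height.

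Fix a smooth nondecreasing $\phi$ with $\phi=0$ on $(-\infty,0]$ and $\phi=1$ on $[1,\infty)$. Put $r(z)=\sqrt{1+\|z\|^2}$, $\ell_k=2^{k/2}$, and
$$\omega_k(s)=4\int_0^s\phi(t)\,\phi(4-t/\ell_k)\,dt,\qquad \psi(y)=2\int_{-\infty}^y\phi(4+t)\,\phi(4-t)\,dt.$$
The function $\omega_k$ is nondecreasing, takes values in $[0,16\ell_k]$, vanishes on $(-\infty,0]$, and has slope $4$ on $[1,3\ell_k]$. Also $0\le\psi\le16$ and $0\le\psi'\le2$, with $\psi'=2$ on $[-3,3]$.

Each node $j$ has a unit *key* $v_j\in\mathbb R^D$. Its score and its left and right *gates* are
$$s_j=\langle v_j,x_k\rangle-\tfrac12r(x_k),\qquad a_j=\phi(2-s_j/\ell_k),\qquad b_j=\phi(s_j/\ell_k-2).$$
Thus $a_j=1$ for $s_j\le\ell_k$, $b_j=1$ for $s_j\ge3\ell_k$, and $a_jb_j=0$ everywhere.

A sample is a list $h$ of *hints* $h_j\in\mathbb R^D$, one for each node. Let $A_1=16$ and $A_{k+1}=2A_k+16\ell_k$. Set $H=0$ and $E=1$ for the empty children of a leaf, and define
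$$E_j=b_jE_{j^+},\qquad H_j=\omega_k(s_j)+a_j\big(H_{j^-}+E_{j^-}\psi(\langle h_j,x_k\rangle)\big)+(1-a_j)A_k+b_jH_{j^+}.\tag{2}$$
The public loss and the loss of the sample are
$$F_{\rm pub}(x)=\sum_{k=1}^Kr(x_k),\qquad F_h=F_{\rm pub}-H_{\rm root}.$$
Informally, descent first completes the left subtree of $j$. The hint then pushes register $k$ toward $v_j$, which closes the left subtree and opens the right one.

Define $P_{\rm root}=1$, $P_{j^-}=P_ja_j$ and $P_{j^+}=P_jb_j$. Unrolling (2) gives
$$H_{\rm root}=\sum_jP_jG_j+\sum_jW_j\,\psi(\langle h_j,x_k\rangle),\tag{3}$$
where $G_j=\omega_k(s_j)+(1-a_j)A_k$ and $W_j=P_ja_jE_{j^-}$.

All samples in a dataset share the same keys. Sample $i$ has hints $h_{ij}$, and $J_j\in\mathbb R^{n\times D}$ is the matrix with rows $h_{1j},\dots,h_{nj}$. We write $F$ for the average loss.

### 3.2 Properties of the Counter

**Lemma 3.1** (Regularity). *There is a universal $C_0\ge1$ with the following property. If all hints have norm at most $2$, then $F_h$ and $F_{\rm pub}$ are $C_0$-smooth and $C_02^{K/2}$-Lipschitz, $\|\nabla F_h-\nabla F_{\rm pub}\|\le C_02^{K/2}$, and $F_h(0)-\inf F_h\le C_02^K$.*

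**Lemma 3.2** (Stationarity needs the last key). *Suppose $\|h_{ij}-v_j\|\le1/40$ for all $i,j$. If $\|\nabla F(x)\|\le1/20$, then $s_N(x)>0$.*

We say that a run *finishes* if its output $\hat x$ has $s_N(\hat x)>0$. A pass at $x$ belongs to *stage $j$* if $W_j(x)>0$.

**Lemma 3.3** (Stages). *Each pass belongs to at most one stage. Fix the keys and all hint matrices except $J_j$. A pass outside stage $j$ does not depend on $J_j$. A pass in stage $j$ can be answered from at most two products $J_ju$ and, if it is backward, one product $J_j^\top w$.*

**Lemma 3.4** (A missing hint). *Let the keys be independent and uniform on the sphere. Suppose that $(v_1,\dots,v_{j-1},J_1,\dots,J_j)$ is independent of $(v_j,\dots,v_N)$. Then an algorithm that sees all values and gradients at $Q$ adaptively chosen points finishes with probability at most $(Q+1)Ne^{-D/8}$.*

### 3.3 Forging a Stage with Few Samples

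A single pass involves every sample, so it may seem that a few samples cannot control the replies. The next lemma shows that they can, with a probability that is exponentially small only in the number of products. We add a common random mask to every row of a matrix, and let $m$ rows try to cancel its effect.

**Lemma 3.5** (Forgery). *Let $p,m\ge0$ be integers, let $\tau\in(0,1]$, and put $\Lambda=18n^3\sqrt D/\tau$. Draw independently:*

- *$Z\in\mathbb R^{n\times D}$ with i.i.d. $\mathcal N(0,\tau^2)$ entries;*
- *$\theta\sim\mathcal N(0,I_D)$;*
- *$\zeta\in\mathbb R^n$, supported on a uniformly random set of $\min\{m,n\}$ coordinates, where its entries are i.i.d. uniform on $[-2n,2n]$.*

*Let $\mathcal P$ be a deterministic procedure that adaptively requests at most $p$ products $Ju$ and at most $m$ products $J^\top w$ from its input $J$. For every fixed matrix $J_0$,*
$$\Pr\big[\mathcal P\text{ accepts }J_0+Z+(\mathbf 1-\zeta)\theta^\top\big]\ \ge\ \tfrac13\Lambda^{-(p+m)}\Pr\big[\mathcal P\text{ accepts }J_0+Z\big].$$

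The proof combines two familiar tools. One is the Gaussian likelihood ratio of an adaptive matrix-vector transcript, as in [18]. The other is a maximum-determinant basis, or barycentric spanner [19]. All five lemmas are proved in Appendix B.1.

## 4 Complexity Analysis

We use the regularity conditions of [1]. We impose similarity at every point, which only strengthens a lower bound. The algorithm knows the public loss $f_{\rm pub}$ completely.

**Assumption 1.** Each $f_i$ and $f_{\rm pub}$ is $M$-Lipschitz and $L$-smooth, and $f(0)-\inf f\le\Delta$.

**Assumption 2** ($\gamma$-similarity). $\|\nabla f(x)-\nabla f_{\rm pub}(x)\|\le\gamma$ for all $x$.

An instance is *regular* if both assumptions hold. An algorithm is *$\alpha$-accurate* if $\Pr[\|\nabla f(\hat x)\|\le\alpha]\ge2/3$ on every regular instance. Set
$$T=\min\{L\Delta,M^2,\gamma^2\}/\alpha^2,\qquad \bar d=d/\log T.$$

**Theorem 4.1** (Lower bound on passes). *Let $T\ge C$, $d\ge C\log^2T$, $n\ge1$, $\varepsilon\ge0$ and $\delta\in[0,1)$. Every $\alpha$-accurate $(Q,B)$-algorithm that is $(\varepsilon,\delta)$-DP on all datasets satisfies $Q\ge cT$ and*
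$$\varepsilon B+Q\log(ndT)\ \ge\ c\,T\min\{\bar d,\ \log(1/\delta)\}.\tag{4}$$
*If $B=0$, then $Q\log(ndT)\ge cT\bar d$ holds without any privacy assumption.*

As in [1], the assumptions are used for accuracy and not for privacy. This distinction is necessary here. If the bound $M$ could be trusted, there would be nothing to clip, and one backward pass per step would suffice for large $n$.

**Corollary 4.2.** *Let $T\ge C$ and $d\ge C\log^2T$. Consider an $\alpha$-accurate $(Q,B)$-algorithm whose privacy guarantee holds on all datasets.*

1. *If it is $\varepsilon$-DP, then $Q\ge cT\bar d/(\varepsilon+\log(ndT))$.*
2. *If it is $\rho$-zCDP with $\rho\le\bar d$, then $B\ge cT\sqrt{\bar d/\rho}$ or $Q\ge cT\bar d/\log(ndT)$.*
3. *If its outputs on neighbors have Rényi divergence at most $1$ at one order $\lambda>1$, then $B\ge c(\lambda-1)T$ or $Q\ge cT\bar d/\log(ndT)$.*

*Proof.* For the first part, take $\delta=0$ in (4) and use $B\le Q$. For the others, take $\delta=e^{-\bar d}$. In the second part we may take $\varepsilon=3\sqrt{\rho\bar d}$. In the third we may take $\varepsilon=1+\bar d/(\lambda-1)$, because divergence at most $1$ at order $\lambda$ implies $(1+\log(1/\delta)/(\lambda-1),\delta)$-DP [6]. ∎

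These bounds limit PAZO and its possible extensions in two ways. First, suppose $\gamma^2\le\min\{L\Delta,M^2\}$. A stationary point of the public loss already has private gradient norm at most $\gamma$. Reaching $c\gamma$ takes $\tilde\Omega(d)$ forward passes, so a forward-only method cannot keep a dimension-free query count below the floor. Second, adding backward passes to such a method saves at most logarithmic factors under pure DP, in the regime of Table 1. Under zCDP the same is true until there are about $\sqrt{d/\rho}$ of them per iteration.

**Theorem 4.3** (Upper bounds). *Let $T_0=\lfloor8L\Delta/\alpha^2\rfloor+1$, $\alpha\le M$, $d\ge3+\log T_0$, $\varepsilon,\rho\in(0,1]$ and $\delta\in[e^{-d},1/2]$. Suppose $n$ exceeds a fixed polynomial in $d$, $T_0$, $M/\alpha$ and $1/\varepsilon$ (or $1/\rho$). Then there are $\alpha$-accurate algorithms, private on all datasets, with the following costs.*

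1. *$\varepsilon$-DP: $(d+1)T_0$ forward passes, using only their function values.*
2. *$\rho$-zCDP: $O(T_0\sqrt{d/\rho})$ backward passes and no forward passes.*
3. *$(\varepsilon,\delta)$-DP: $T_0$ backward passes and $O\big(T_0(1+\log(1/\delta)/\log n)\big)$ forward passes.*

When $L\Delta\lesssim\min\{M,\gamma\}^2$ we have $T_0=\Theta(T)$, and for $n\ge\max\{d,T\}$ we have $\log(ndT)=\Theta(\log n)$. The first algorithm with $\varepsilon=\sqrt\rho$ is also $\rho$-zCDP. Together with Theorem 4.1 and Corollary 4.2, this proves Table 1.

Finally, consider the usual finite-sum oracle, in which a call $(i,x)$ returns $f_i(x)$ and $\nabla f_i(x)$. Here the lower bound survives even if all the constants are trusted.

**Theorem 4.4** (Lower bound on single-sample calls). *Let $T\ge C$ and $d\ge C\log^2T$. Suppose an $\alpha$-accurate algorithm makes at most $Q$ single-sample calls, and satisfies $(\varepsilon,\delta)$-DP for neighboring regular instances with the same public loss. Then*
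$$Q\,(\varepsilon+\log(8n))\ \ge\ c\,T\min\{\bar d,\ \log(1/\delta)\}.$$

For constant $L,\Delta,M,\gamma,\varepsilon,\rho$, this is $\tilde\Omega(d/\alpha^2)$ calls under pure DP and $\tilde\Omega(\sqrt d/\alpha^2)$ calls under zCDP. The proof uses accuracy only on datasets whose losses are all identical, which non-private gradient descent solves with $O(1/\alpha^2)$ calls.

## 5 Conclusion and Future Work

We determined the number of black-box passes needed for private nonconvex optimization, up to logarithms, in the regime of Table 1. There, zeroth-order optimization is nearly optimal under pure DP. It can be improved by a factor of about $\sqrt d$ under zCDP with constant $\rho$, and by a factor of about $d$ when $\delta$ is inverse polynomial in $n$.

Our bounds do not match when $\min\{M,\gamma\}^2\ll L\Delta$, or when $n$ is close to the smallest feasible sample size. Future work could address these ranges, remove the logarithmic gaps, or look for a similar product bound on convex losses.

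## Appendix A: Algorithm Details

This appendix proves Theorem 4.3. The three algorithms share an outer loop and differ in their gradient estimators.

> **Algorithm 1: Normalized descent.** Set $x=0$ and repeat $T_0$ times:
> 1. Compute a private estimate $\hat g$ of $\nabla f(x)$.
> 2. If $\|\hat g\|\le3\alpha/4$, return $x$.
> 3. Set $x\leftarrow x-\frac{\alpha}{2L}\hat g/\|\hat g\|$.
>
> If the loop ends, return $x$.

Suppose every estimate has error at most $\alpha/4$. Each move then lowers $f$ by at least
$$\frac{\alpha}{2L}\cdot\frac\alpha2-\frac L2\Big(\frac\alpha{2L}\Big)^2=\frac{\alpha^2}{8L}.$$
Fewer than $T_0$ moves are possible, so the algorithm returns in line 2, with $\|\nabla f(x)\|\le\alpha$. It remains to give private estimators that achieve this error in all steps with probability at least $2/3$.

### A.1 Pure DP from Function Values

Use $d+1$ forward passes to form coordinatewise finite differences of every $f_i$, with step $\alpha/(4L\sqrt d)$. On a regular instance, each resulting vector is within $\alpha/8$ of $\nabla f_i(x)$. Project each vector onto the ball of radius $M$, which does not increase this error. Average the vectors, and add Laplace noise of scale $2M\sqrt d\,T_0/(n\varepsilon)$ to each coordinate.

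The average has $\ell_1$-sensitivity at most $2M\sqrt d/n$ on all datasets, so the $T_0$ steps together are $\varepsilon$-DP. The expected sum of the squared noise norms is $8M^2d^2T_0^3/(n\varepsilon)^2$. For $n\ge40MdT_0^{3/2}/(\alpha\varepsilon)$ this is at most $\alpha^2/192$. By Markov's inequality, all noise vectors then have norm at most $\alpha/8$ with probability at least $2/3$.

### A.2 zCDP from Microbatches

We combine microbatch clipping [9] with the recentering of [10]. Put $m=\lceil68\sqrt{d/\rho}\rceil$ and $s=\lceil3072\,T_0mM^2/\alpha^2\rceil$, and assume $n\ge64T_0msM/\alpha$. Draw $2T_0m$ disjoint random groups of $s$ samples.

A *round* at $x$ takes a center $g_0$ and a radius $R\ge\alpha$. It computes the mean gradients of $m$ unused groups and projects each onto the ball of radius $2R$ about $g_0$. It returns their average plus Gaussian noise of standard deviation $4R/(m\sqrt{2\rho})$ in each coordinate. The sensitivity is $4R/m$ and each sample enters at most one round, so the whole run is $\rho$-zCDP.

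For accuracy, condition on the earlier rounds. At most an $\alpha/(32M)$ fraction of the samples has been used, so the mean gradient of the unused samples is within $\alpha/16$ of $\nabla f(x)$. A new group mean has variance at most $M^2/s$ about that mean. By Chebyshev's inequality and a union bound, all group means have error at most $\alpha/8$, except with probability $1/6$.

A standard Gaussian vector has norm above $3\sqrt d$ with probability at most $e^{-d}$. Hence every noise vector has norm at most $R/8$, except with probability $2T_0e^{-d}\le1/10$. On these two events, a round with $\|g_0-\nabla f(x)\|\le R$ clips nothing and has error at most $R/4$.

Start with center $0$, and use each estimate as the next center. Run $T_0$ preliminary rounds at $x=0$, with radii $\max\{\alpha,4^{-i}\sqrt{2L\Delta}\}$ for $i=0,\dots,T_0-1$. Since $\|\nabla f(0)\|\le\sqrt{2L\Delta}$, they end with error at most $\alpha$. Then run Algorithm 1 with one round of radius $\alpha$ per step. A move changes the gradient by at most $\alpha/2$, so each center remains within $\alpha$ of the current gradient. The total is at most $2T_0m$ backward passes.

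### A.3 Approximate DP from Forward Screening

This is a thresholded version of the method of Bu et al. [7]. Assume $n\ge\max\{d^2,8T_0\}$, and put
$$q=\Big\lceil\frac{4\log(8T_0/\delta)}{\log n}\Big\rceil=O\Big(1+\frac{\log(1/\delta)}{\log n}\Big).$$
At each step, make forward passes along $q$ fresh uniformly random unit vectors. Keep sample $i$ if all of its directional derivatives have absolute value at most $M$. Make one backward pass with weight $1/n$ on the kept samples, and add Gaussian noise of variance $\sigma^2=18M^2T_0\log(2/\delta)/(n\varepsilon^2)$ in each coordinate.

On a regular instance every sample is kept. By Markov's inequality, the estimates are accurate enough once $T_0d\sigma^2\le\alpha^2/48$. This is a polynomial condition on $n$, because $\log(1/\delta)\le d$.

For privacy, fix neighbors that differ in sample $i$. Consider an idealized algorithm that also drops sample $i$ whenever its gradient norm exceeds $M\sqrt n$. For this pair of datasets, each idealized step has sensitivity $2M/\sqrt n$. The idealized run therefore satisfies the zCDP inequality with parameter $\varepsilon^2/(9\log(2/\delta))$, and hence the $(\varepsilon,\delta/2)$-DP inequality.

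For a uniform unit vector $u$ in dimension $d\ge3$, we have $\Pr[|u_1|\le t]\le t\sqrt d$. So a gradient of norm above $M\sqrt n$ passes one test with probability at most $\sqrt{d/n}\le n^{-1/4}$. The real and idealized runs thus differ with probability at most $T_0n^{-q/4}\le\delta/8$. The real run satisfies the DP inequality with additive term $\delta/2+(1+e^\varepsilon)\delta/8\le\delta$. ∎

## Appendix B: Detailed Lower Bound Analysis

### B.1 Lemmas

We begin with three facts about the gates.

**(F1)** Wherever a gate vanishes, all its derivatives vanish. Indeed, if $\phi(t)=0$, then $\phi=0$ on $(-\infty,t]$. The same holds for products of gates.

**(F2)** At any point, at most one $P_j$ of each height is nonzero, and at most one $W_j$ is nonzero. To see this, note that each of these is the product of the gates along a downward path from the root. For $W_j$, the path goes to $j$, turns left, and then turns right until it leaves the tree. Its last left turn identifies $j$. Two distinct paths of equal length separate at some node $j'$, and $a_{j'}b_{j'}=0$.

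**(F3)** For $j>1$, the product $W_j$ contains the factor $b_{j-1}$. If $j$ is not a leaf, then $j-1$ is the rightmost node of its left subtree, and the factor appears in $E_{j^-}$. If $j$ is a leaf, then $j-1$ is an ancestor whose right subtree contains $j$, and the factor appears in $P_j$.

**Proof of Lemma 3.1.** We claim that every node of height $k$ satisfies
$$0\le H_j\le A_{k+1}-16.\tag{5}$$
This holds for empty children, with $k=0$. Inductively, the bracket multiplying $a_j$ in (2) lies in $[0,A_k]$. Therefore $0\le H_j\le16\ell_k+A_k+(A_k-16)=A_{k+1}-16$.

The recurrence for $A_k$ gives $A_k/2^k=8+8\sum_{1\le i<k}2^{-i/2}\le28$. Since $F_{\rm pub}$ is minimized at $0$, (5) yields $F_h(0)-\inf F_h\le56\cdot2^K$.

We have $\|\nabla r\|\le1$ and $\|\nabla^2r\|\le1/r$. Hence $F_{\rm pub}$ is $1$-smooth and $\sqrt K$-Lipschitz, $\|\nabla s_j\|\le3/2$, and $\|\nabla^2s_j\|\le1/(2r(x_k))$. A gate of height $k$ has nonzero derivatives only where $s_j\ge\ell_k$, which forces $r(x_k)\ge\ell_k$. Its gradient is therefore $O(1/\ell_k)$ and its Hessian is $O(1/\ell_k^2)$. Since $A_k=O(\ell_k^2)$,
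$$|G_j|=O(\ell_k^2),\qquad\|\nabla G_j\|=O(\ell_k),\qquad\|\nabla^2G_j\|=O(1).$$

Write $\partial_p$ for differentiation in register $p$. The function $G_j$ depends only on register $k$, and $P_j$ has one factor in $[0,1]$ for each higher register. So for $p,q\ge k$,
$$\|\partial_p(P_jG_j)\|\le C\ell_k^2/\ell_p,\qquad\|\partial_p\partial_q(P_jG_j)\|\le C\ell_k^2/(\ell_p\ell_q),$$
and derivatives in lower registers vanish.

By (F1) and (F2), at most one node of each height contributes at a given point. Summing over heights, the first sum in (3) has gradient blocks of norm $O(\ell_p)$ and Hessian blocks of norm $O(2^{-|p-q|/2})$. Its gradient thus has norm $O(2^{K/2})$. Its Hessian has norm $O(1)$, because the symmetric matrix of block norms has bounded row sums.

In the second sum in (3), at most one term contributes. Its factor $W_j$ has gradient and Hessian of norm $O(1)$, since $\sum_p1/\ell_p=O(1)$. The factor $\psi(\langle h_j,x_k\rangle)$ has bounded value, gradient and Hessian when $\|h_j\|\le2$. Adding these estimates proves the lemma. ∎

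**Proof of Lemma 3.2.** The gates do not depend on the hints. So $F$ is given by (2), with $\psi(\langle h_j,x_k\rangle)$ replaced by
$$\Psi_j(x_k)=\frac1n\sum_i\psi(\langle h_{ij},x_k\rangle)\in[0,16].$$
In this proof, $H_j$ denotes the averaged function, which still satisfies (5).

Fix $x$ with $\|\nabla F(x)\|\le1/20$. We prove by induction on height that
$$P_j(x)=1\quad\Longrightarrow\quad E_j(x)=1.$$
This is trivial for empty children. Let $j$ have height $k$ and $P_j(x)=1$. Every gate on the path to $j$ equals $1$, and every opposite gate equals $0$. Freeze the registers above $k$, and apply (2) down this path. As a function of the remaining registers,
$$H_{\rm root}=H_j+\mu E_j+\text{const}$$
for a constant $\mu\ge0$. Indeed, $\mu=0$ at the root, a right turn preserves $\mu$, and a left turn at node $j'$ replaces $\mu$ by $\Psi_{j'}$.

Write $z=x_k$, $v=v_j$ and $r=r(z)$, and let primes on gates denote derivatives in $s_j$. Then
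$$\partial_kF=\frac zr-\beta\Big(v-\frac z{2r}\Big)-a_jE_{j^-}\nabla\Psi_j(z),$$
where
$$\beta=\omega_k'(s_j)+(-a_j')\big(A_k-H_{j^-}-E_{j^-}\Psi_j\big)+b_j'\big(H_{j^+}+\mu E_{j^+}\big).$$
By (5) and the monotonicity of the gates, $\beta\ge\omega_k'(s_j)\ge0$.

Set $\nu=a_jE_{j^-}\cdot\frac1n\sum_i\psi'(\langle h_{ij},z\rangle)\ge0$. The vector $a_jE_{j^-}\nabla\Psi_j(z)$ is within $2/40$ of $\nu v$. Hence
$$\Big\|\Big(1+\frac\beta2\Big)\frac zr-(\beta+\nu)v\Big\|\le\frac1{10}.\tag{6}$$
Taking the inner product with $v$ and using $\langle v,z\rangle\le r$ gives
$$\beta/2+\nu\le1.1.\tag{7}$$
This excludes $s_j\in[1,3\ell_k]$, where $\beta\ge4$.

Suppose next that $s_j<1$. Then $a_j=1$, so $P_{j^-}=1$, and induction gives $E_{j^-}=1$. Write $z=yv+z_\perp$ with $z_\perp\perp v$. By (6), $\|z_\perp\|\le r/10$ and $y\ge-r/10$. Since $s_j<1$, we also have $y<1+r/2$. Therefore
$$r^2\le1+(1+r/2)^2+r^2/100,$$
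which forces $r<2.5$. It follows that $|\langle h_{ij},z\rangle|<3$ for every $i$. So $\nu=2$, contradicting (7).

Thus $s_j>3\ell_k$. Then $b_j=1$ and $P_{j^+}=1$, so induction gives $E_j=b_jE_{j^+}=1$.

Applied to the root, the claim gives $E_{\rm root}=1$. This product contains $b_N$, so $s_N(x)>0$. ∎

**Proof of Lemma 3.3.** The first statement is (F2). By (3), the matrix $J_j$ enters sample $i$ only through $W_j\psi(\langle h_{ij},x_k\rangle)$. If $W_j(x)=0$, then the value and gradient of this term vanish at $x$, by (F1).

Otherwise, the values and directional derivatives of these terms are determined by $J_jx_k$ and $J_ju_k$, where $u_k$ is register $k$ of the direction. Their weighted gradient is determined by $J_jx_k$ and $J_j^\top\tilde w$, where $\tilde w_i=w_i\psi'((J_jx_k)_i)$. ∎

**Proof of Lemma 3.4.** Define truncated losses by replacing the score $s_{j'}$ with the constant $0$ for every $j'\ge j$. By (F3), this makes $W_{j'}$ identically zero for $j'>j$. The truncated losses therefore depend only on $v_1,\dots,v_{j-1}$ and $J_1,\dots,J_j$.

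As functions of the score, the gates and $\omega_k$ are smooth and constant on $(-\infty,0]$. So the true and truncated losses have the same values and gradients at any point where $s_{j'}\le0$ for all $j'\ge j$.

Run the algorithm on the truncated losses. Its queries and its output, at most $Q+1$ points in all, are independent of $v_j,\dots,v_N$. A positive score at node $j'$ requires $v_{j'}$ to have inner product above $1/2$ with the normalized content of its register. For a uniform unit vector $v\in\mathbb R^D$ and a fixed unit vector $u$, we have $\Pr[\langle v,u\rangle\ge t]\le e^{-Dt^2/2}$ for $0\le t<1$ [20, Lemma 2.2].

By a union bound, all these scores are nonpositive at all these points, except with probability $(Q+1)Ne^{-D/8}$. In that case the true run with the same coins equals the truncated run, and it does not finish. ∎

**Proof of Lemma 3.5.** Matrices carry the Frobenius inner product. Run $\mathcal P$ on $J_0+Z$. Let $\mathcal U\subseteq\mathbb R^D$ and $\mathcal W\subseteq\mathbb R^n$ be the spans of its vectors $u$ and $w$, with orthogonal projections $P_{\mathcal U}$ and $P_{\mathcal W}$. The replies reveal the orthogonal projection $\Pi Z$, where
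$$\Pi X=XP_{\mathcal U}+P_{\mathcal W}X(I-P_{\mathcal U}).$$
Conditionally on the transcript, $(I-\Pi)Z$ is centered Gaussian with covariance $\tau^2(I-\Pi)$. This follows by induction on the products. Each product reveals the component of $Z$ in a subspace determined by the earlier replies, and orthogonal components of an isotropic Gaussian are independent.

For a fixed matrix $Y$, a Gaussian change of measure gives
$$\begin{aligned}\Pr[\mathcal P\text{ accepts }J_0+Z+Y]&=\mathbb E\Big[\mathbf 1_{\rm acc}\exp\Big(\frac{\langle Y,Z\rangle}{\tau^2}-\frac{\|Y\|^2}{2\tau^2}\Big)\Big]\\&=\mathbb E\Big[\mathbf 1_{\rm acc}\exp\Big(\frac{\langle\Pi Y,Z\rangle}{\tau^2}-\frac{\|\Pi Y\|^2}{2\tau^2}\Big)\Big].\end{aligned}$$
Here $\mathbf 1_{\rm acc}$ and $\Pi$ refer to the run on $J_0+Z$. The second equality integrates out $(I-\Pi)Z$.

Now take $Y=z\theta^\top$ with $z=\mathbf 1-\zeta$. This matrix is independent of $Z$, and it has the same law as $-Y$. Since $\cosh\ge1$,
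$$\Pr[\mathcal P\text{ accepts }J_0+Z+Y]\ \ge\ e^{-1/2}\,\mathbb E\big[\mathbf 1_{\rm acc}\,\mathbf 1\{\|\Pi Y\|\le\tau\}\big].\tag{8}$$

It remains to bound $\Pr[\|\Pi Y\|\le\tau]$ from below for fixed $\mathcal U$ and $\mathcal W$. We have $\|z\|\le3n^2$ and
$$\|\Pi Y\|\le\|z\|\,\|P_{\mathcal U}\theta\|+\|P_{\mathcal W}z\|\,\|(I-P_{\mathcal U})\theta\|.$$
This is at most $\tau$ when the following three independent events hold.

*(i) $\|(I-P_{\mathcal U})\theta\|\le2\sqrt D$.* By Markov's inequality, this has probability at least $3/4$.

*(ii) $\|P_{\mathcal U}\theta\|\le\tau/(6n^2)$.* It suffices that each of the $\dim\mathcal U\le\min\{p,D\}$ coordinates of $P_{\mathcal U}\theta$ has absolute value at most $t=\tau/(6n^2\sqrt D)$. Each does so with probability at least $t/3$. The event therefore has probability at least $\Lambda^{-p}$.

*(iii) $\|P_{\mathcal W}z\|\le\tau/(4\sqrt D)$.* Put $m'=\min\{m,n\}$. The event is certain if $m'=0$. Otherwise, take an $m'\times n$ matrix $V$ with orthonormal rows whose row space contains $\mathcal W$. Choose a set $I_*$ of $m'$ columns with the largest absolute determinant. By Cramer's rule, every column of $V$ is a combination of these columns with coefficients in $[-1,1]$.

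Summing over all columns gives a vector $\zeta_*$, supported on $I_*$, with $\|\zeta_*\|_\infty\le n$ and $V(\mathbf 1-\zeta_*)=0$. Hence $\|P_{\mathcal W}z\|\le\|\zeta-\zeta_*\|$. The event holds if $\zeta$ has support $I_*$ and $\|\zeta-\zeta_*\|_\infty\le t'=\tau/(4\sqrt{nD})$. This has probability at least $n^{-m'}(t'/(2n))^{m'}\ge\Lambda^{-m}$.

Substituting into (8) and using $\frac34e^{-1/2}>\frac13$ proves the lemma. ∎

### B.2 Lower Bound on Passes

**Proof of Theorem 4.1.**

*Scaling.* Let $K$ be the largest integer with $400C_0^22^K\le T$. Rescale every loss, including the public one, by
$$f_h(x)=\frac{400C_0\alpha^2}{L}\,F_h\Big(\frac{Lx}{20C_0\alpha}\Big).$$
This multiplies gradients by $20\alpha$ and Hessians by $L/C_0$. By Lemma 3.1, every dataset whose hints have norm at most $2$ becomes a regular instance, and accuracy $\alpha$ corresponds to $\|\nabla F\|\le1/20$. We work with the unscaled losses from now on.

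We have $cT\le N\le T$ and $D\ge\bar d/3$. The ratio $D/K$ exceeds any chosen constant when $C$ is large enough. We may assume $Q\le ND$, since otherwise all the conclusions hold. Consequently,
$$\sqrt{e(Q+1)Ne^{-D/8}}\le e^{-D/32}<\tfrac1{12}.\tag{9}$$

*The honest dataset.* Draw the keys independently and uniformly. Let $\tau=1/(80\sqrt{nND})$, and set $J_j=\mathbf 1v_j^\top+Z_j$, where all entries of the $Z_j$ are independent $\mathcal N(0,\tau^2)$ variables. Then $\mathbb E\sum_j\|Z_j\|^2=1/6400$. By Markov's inequality, all hints are within $1/40$ of their keys with probability at least $3/4$. By accuracy and Lemma 3.2, the algorithm finishes with probability at least $\frac34\cdot\frac23=\frac12$.

*A stage with few passes.* Put $q=\lfloor4Q/N\rfloor$ and $m=\lfloor4B/N\rfloor$. We may assume $B\le Q$, so $m\le q$. Call a stage *light* if it receives at most $q$ passes and at most $m$ backward passes. Each pass belongs to at most one stage, so at least half of the stages are light in every run. Hence some fixed $j$ satisfies
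$$\Pr[\text{the honest run finishes and stage }j\text{ is light}]\ge\tfrac14.\tag{10}$$

Draw $\theta$ and $\zeta$ as in Lemma 3.5, independently of everything else. We compare four datasets that differ only in $J_j$.

| Dataset | $J_j$ |
|---|---|
| honest | $\mathbf 1v_j^\top+Z_j$ |
| forged | $\mathbf 1v_j^\top+Z_j+(\mathbf 1-\zeta)\theta^\top$ |
| masked | $\mathbf 1(v_j+\theta)^\top+Z_j$ |
| blank | $\mathbf 1\theta^\top+Z_j$ |

Let $\pi_{\rm forged}$, $\pi_{\rm masked}$ and $\pi_{\rm blank}$ be the probabilities of finishing on the last three, over all randomness.

*From honest to forged.* Condition on the keys, the other hint matrices, and the algorithm's coins. Define a procedure that simulates the algorithm from products with $J_j$, using Lemma 3.3. It rejects just before a pass that would stop stage $j$ from being light. Otherwise it accepts exactly when the run finishes.

This procedure uses at most $2q$ products $J_ju$ and at most $m$ products $J_j^\top w$. Apply Lemma 3.5 with $J_0=\mathbf 1v_j^\top$, average over the conditioning, and use (10). This gives
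$$\pi_{\rm forged}\ge\tfrac1{12}\Lambda^{-3q}.\tag{11}$$

*From forged to masked.* These datasets differ only on the support of $\zeta$, which contains at most $m$ samples. Conditionally on all the randomness in their construction, finishing is a fixed event about the output. Applying (1) and averaging gives
$$\pi_{\rm forged}\le e^{m\varepsilon}(\pi_{\rm masked}+m\delta).\tag{12}$$

*From masked to blank.* The likelihood ratio of $\mathcal N(v_j,I_D)$ to $\mathcal N(0,I_D)$ has second moment $e^{\|v_j\|^2}=e$. The Cauchy–Schwarz inequality therefore gives $\pi_{\rm masked}\le\sqrt{e\,\pi_{\rm blank}}$. The blank dataset satisfies the hypothesis of Lemma 3.4. By (9),
$$\pi_{\rm masked}\le e^{-D/32}.\tag{13}$$

*Conclusion.* Combining (11)–(13),
$$\tfrac1{12}\Lambda^{-3q}\le e^{m\varepsilon}\big(e^{-D/32}+m\delta\big).\tag{14}$$
If $q=0$, then $m=0$, and (14) contradicts (9). So $q\ge1$, which means $Q\ge N/4$.

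Now $\Lambda=1440\,n^{7/2}DN^{1/2}$, so $12(1+m)\le\Lambda^q$ and $\log\Lambda=O(\log(ndT))$. Taking logarithms in (14) yields
$$\min\{D/32,\log(1/\delta)\}\le m\varepsilon+4q\log\Lambda\le\frac{4\varepsilon B+16Q\log\Lambda}{N}.$$
This proves (4).

If $B=0$, then $m=0$ and the forged and masked datasets are identical. In that case (14) holds without privacy and gives $D/32\le4q\log\Lambda$, which is the last claim of the theorem. ∎

### B.3 Lower Bound on Single-Sample Calls

**Proof of Theorem 4.4.** Use the same scaling and random keys, and again assume $Q\le ND$. In the honest dataset, set $h_{ij}=v_j$ for all $i,j$. The algorithm finishes on it with probability at least $2/3$.

Assign a call at $x$ to stage $j$ if $W_j(x)>0$, and put $q=\lfloor4Q/N\rfloor$. As in (10), some fixed $j$ has the following property: with probability at least $1/4$, the honest run finishes and makes at most $q$ calls in stage $j$.

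Draw an independent, uniformly random set $I$ of $\min\{q,n\}$ samples. The forged dataset keeps $h_{ij}=v_j$ for $i\in I$ and sets $h_{ij}=0$ otherwise. The blank dataset has $J_j=0$. All other hints are unchanged.

Fix an honest run with at most $q$ calls in stage $j$. With probability at least $n^{-q}$, the set $I$ contains every sample called in that stage. The forged run with the same coins is then identical to the honest run. Hence $\pi_{\rm forged}\ge\frac14n^{-q}$.

The forged and blank datasets are connected by at most $q$ replacements. All the datasets along the way have hints of norm at most $1$, so they are regular, and (1) applies. Lemma 3.4 and (9) now give
$$\tfrac14n^{-q}\le e^{q\varepsilon}\big(e^{-D/32}+q\delta\big).$$
This excludes $q=0$. For $q\ge1$ we have $4(1+q)\le8^q$, and therefore
$$\min\{D/32,\log(1/\delta)\}\le q\,(\varepsilon+\log(8n))\le\frac{4Q}{N}\,(\varepsilon+\log(8n)).$$
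Since $N\ge cT$ and $D\ge\bar d/3$, the theorem follows. ∎
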